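# How Wrong Can a Representation Be? The Price of Misspecification in Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with a linear optimal value function is tractable when the learner can reset to visited states and the problem has either an action gap $\Delta$ or a KL regularizer of strength $\beta$. The known guarantees require features that are exact, or whose error $\varepsilon$ vanishes with the dimension $d$. We determine the cost of larger errors. Let $\rho$ be the relative error, $\varepsilon/\beta$ or $\varepsilon/\Delta$, and let $\Psi=\rho+(\rho^2d)^{1/3}$.

1. *Necessity of superpolynomial cost.* With horizon $H$, every algorithm needs $\exp(\Omega(\min\{H,\Psi\}))$ queries, even with two actions and deterministic transitions.
2. *Inference-time refinement.* In every KL-regularized MDP, $\exp(\widetilde O(1+\Psi))$ queries suffice, including for target accuracies far below $\varepsilon$. Constant relative error therefore costs $\exp(\widetilde\Theta(d^{1/3}))$ at long horizons.
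3. *Consequences without regularization.* The same exponent governs ordinary MDPs in which the optimal action is unique and has gap $\Delta$. The classical $\exp(\Omega(\min\{H,\rho^2d\}))$ lower bound for misspecified features thus depends on ties between actions.
4. *The cost of learning a verifier.* For language models, the remaining factors are polynomial and the number of reward queries does not depend on coverage. We also determine how the cost per prompt falls with the number of prompts.

The starting point is the observation of Foster, Mhammedi and Rohatgi (2025) that regularization makes downstream errors second order. We prove a form of it that holds for errors of any size and does not involve the horizon.

## 1 Introduction

Value functions in large problems are fitted on top of a fixed representation. A process verifier for a language model, for example, may be a linear head on frozen features. Such a representation is never exact, and at best it predicts every value to within some error $\varepsilon$.

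Existing theory is pessimistic about this error. Extrapolating from polynomially many points in dimension $d$ can magnify it by about $\sqrt d$ (Lattimore et al., 2020). In deterministic systems with action gap $\Delta$, learning is efficient when $\varepsilon$ is below roughly $\Delta/\sqrt d$ (Du, Lee, Mahajan and Wang, 2020). Above this threshold there are instances that require $\exp(\Omega(\min\{H,d\varepsilon^2/\Delta^2\}))$ samples (Du, Kakade, Wang and Yang, 2020).

**The role of regularization.** In those instances all actions are tied at almost every state, so a hidden reward of any size changes the optimal policy. A KL regularizer prevents this. Steering toward a rare trajectory has a price, and a hidden reward matters only if it exceeds that price. Foster, Mhammedi and Rohatgi (2025) showed that regularization also helps algorithms. For exactly linear values, errors made at later layers affect earlier layers only to second order. This lets a learner with resets grow a small core set at each layer without compounding its errors. Their work does not treat misspecified features, which leads to the question studied here:

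> *How many queries does it take to act near-optimally when the error of the representation is comparable to, or larger than, the regularization strength or the action gap?*

### 1.1 Background: Regularized and Unregularized Values

An MDP has disjoint countable layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, an initial distribution on $\mathcal S_1$, and $A\ge2$ actions. Taking action $a$ at $s\in\mathcal S_h$ produces a reward in $[-R,R]$ with mean $r(s,a)$, and a next state $s'\in\mathcal S_{h+1}$.

Fix a base policy $\pi_{\rm ref}$ and $\beta>0$. The objective $J_\beta(\pi)$ is the expected sum of rewards minus $\beta$ times the expected sum of $\mathrm{KL}(\pi(\cdot|s_h)\,\|\,\pi_{\rm ref}(\cdot|s_h))$. The optimal values vanish on $\mathcal S_{H+1}$ and satisfy
$$Q^\star_\beta(s,a)=r(s,a)+\mathbb E\,V^\star_\beta(s'),\qquad V^\star_\beta(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)\,e^{Q^\star_\beta(s,a)/\beta}.$$
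The optimal policy is $\pi^\star_\beta\propto\pi_{\rm ref}\,e^{Q^\star_\beta/\beta}$. The subscript $\beta=0$ refers to the ordinary objective. In both cases $|Q^\star_\beta|\le HR$.

### 1.2 Misspecified Linear Representations

**Assumption 1.1 (Approximate realizability).** There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$, and unknown vectors $\theta_h^\star$ with $\|\theta_h^\star\|\le B$, such that
$$|Q^\star_\beta(s,a)-\langle\theta^\star_h,\phi(s,a)\rangle|\le\varepsilon\qquad\text{for all }h\le H,\ s\in\mathcal S_h,\ a.$$

Nothing is assumed about other policies or about Bellman completeness. We consider two settings.

- In the **regularized setting**, $\beta>0$ and $\rho:=\varepsilon/\beta$.
- In the **gap setting**, $\beta=0$ and $\rho:=\varepsilon/\Delta$. Here every state has one action whose $Q_0^\star$-value exceeds that of *every other* action by at least $\Delta$.

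In both settings the governing quantity is
$$\Psi:=\rho+(\rho^2d)^{1/3}.$$

### 1.3 Contributions

**The necessary cost (Section 2).** In both settings, $\exp(\Omega(\min\{H,\Psi\}))$ queries are necessary.

**A matching algorithm (Section 3).** In the regularized setting, $\exp(\widetilde O(1+\Psi))$ queries suffice under arbitrary stochastic transitions. Sparse sampling (Kearns et al., 2002) already gives $\exp(\widetilde O(H))$, so the logarithm of the query complexity is $\min\{H,1+\Psi\}$ up to polylogarithmic factors. To our knowledge, no bound subexponential in $\min\{d,H\}$ was known for constant $\rho$.

**Unregularized learning (Section 4).** The same upper bound holds in the gap setting. When $\varepsilon<\Delta/2$, the algorithm can output an ordinary linear policy.

**Learning a verifier (Section 5).** Rohatgi et al. (2025) show how to sample using a given imperfect verifier. They note that the benefit of verifiers is unclear once the cost of learning them is counted. For linear verifiers learned from outcome rewards, we determine this cost up to a factor $\sqrt{\log d}$ in the exponent and polynomial factors outside it.

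### 1.4 Notation

Logarithms are natural and norms are Euclidean unless marked otherwise. We set $\ell:=\log(2ed)$. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, which the theorems make explicit. For $q\in\mathbb R^A$, let
$$\operatorname{lse}_s(q):=\log\sum_a\pi_{\rm ref}(a|s)e^{q(a)},\qquad \operatorname{Gibbs}_s(q)(a)\propto\pi_{\rm ref}(a|s)e^{q(a)}.$$

## 2 Access Model and Necessity of Superpolynomial Cost

### 2.1 Planning with Resets

**Definition 2.1 (Local simulator).** A query either draws an initial state, or names a previously seen state and an action and receives a fresh reward and next state. The algorithm observes $\phi(s,\cdot)$ and $\pi_{\rm ref}(\cdot|s)$ at every state it has seen. It knows $\varepsilon$, $B$, $R$, and $\beta$ or $\Delta$.

As in online planning (Kearns et al., 2002; Weisz et al., 2022), the algorithm may query the simulator while it acts. For large $\varepsilon$ this is unavoidable, because the features of a new state need not reveal which action is good. The suboptimality of an algorithm is that of the policy it induces.

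### 2.2 The Lower Bound

**Theorem 2.2 (Necessary cost).** *Let $d\ge2$, and suppose $L:=\min\{H,\lfloor\Psi/10\rfloor\}\ge3$. In the regularized setting there is a family of two-action deterministic MDPs satisfying Assumption 1.1 with $R=B=3L\beta$, such that any algorithm making fewer than $2^{L-2}$ queries has suboptimality at least $\beta/2$ on some member. The same holds in the gap setting with $\Delta$ in place of $\beta$.*

*Both statements hold even if rewards are noiseless, all features and transitions are known, and any state may be queried.*

The construction adapts the hidden leaf of Du, Kakade, Wang and Yang (2020). A bonus is placed at one of $2^L$ nodes. To outweigh the regularizer or the accumulated gaps, it must have size about $L$ in units of $\beta$ or $\Delta$. Nearly orthogonal features in $\mathbb R^d$ represent such a bonus with error about $L\sqrt{L/d}$. Setting this equal to $\rho$ gives the cube root.

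## 3 Planning via Inference-Time Refinement

We describe the algorithm for $\beta=1$. The general case follows by dividing rewards by $\beta$.

### 3.1 Algorithm: CoreRefine

The algorithm has two parts. A core set turns accurate labels at a few pairs into crude predictions elsewhere. A refinement procedure turns crude predictions at later layers into an accurate label at the current pair.

**Core sets.** Fix an integer $k\in[1,d]$, chosen in Lemma B.3. Layer $h$ stores labeled features $(\phi_i,y_i)$ and the convex set
$$\Theta_h=\{\theta:\|\theta\|\le B,\ |\langle\theta,\phi_i\rangle-y_i|\le2\varepsilon\text{ for all }i\}.$$
A pair with feature $\phi$ is *covered* if the interval $\{\langle\theta,\phi\rangle:\theta\in\Theta_h\}$ has length at most $32\varepsilon\sqrt{d/k}$. Its *prediction* is then the midpoint of this interval. If some $\Theta_h$ becomes empty, the algorithm stops with an arbitrary output.

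When the labels are accurate, predictions have error at most
$$\delta:=17\varepsilon\sqrt{d/k},$$
which may be much larger than $1$.

> **Algorithm 1: CoreRefine.** *Input:* a state-action pair $z_0$.
>
> Set $z\leftarrow z_0$ and repeat:
> 1. Run Refine on $z$, answering its requests for $\widehat Q$ with the current predictions.
> 2. If it requests an uncovered pair $z'$, abandon the run and set $z\leftarrow z'$.
> 3. If it finishes with value $y$ and $z=z_0$, return $y$.
> 4. If it finishes with value $y$ and $z\ne z_0$, store $(\phi(z),y)$ in the layer of $z$ and set $z\leftarrow z_0$.

**Refinement.** A *rule* is a randomized procedure that takes a state $s$, possibly queries the simulator, and returns a distribution $\mu$ over actions. Each call uses fresh randomness. Executing the rule means drawing $a\sim\mu$ and paying the charge $\mathrm{KL}(\mu\|\pi_{\rm ref}(\cdot|s))$. The *return* of a rollout is its rewards, minus its charges, plus any terminal payment.

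Let $\widehat V(s)=\operatorname{lse}_s\widehat Q(s,\cdot)$, with $\widehat V=0$ on $\mathcal S_{H+1}$. At *level* $j$, cut the layers $1,\dots,H$ into consecutive blocks of length $2^j$, the last possibly shorter.

Given a rule $\pi$, the rule $\mathrm{Improve}_j(\pi)$ acts as follows at $s$. For each action $a$, it runs $n$ rollouts that begin with $(s,a)$, follow $\pi$ to the end of the block containing $s$, and are paid $\widehat V$ at the state where they leave the block. It clips the $A$ average returns to $[-M,M]$, calls the result $q$, and returns $\operatorname{Gibbs}_s(q)$.

> **Algorithm 2: Refine.** *Input:* a pair $z$, access to $\widehat Q$, and an accuracy $\eta$.
> 1. Let $\pi$ be the rule $s\mapsto\operatorname{Gibbs}_s\widehat Q(s,\cdot)$.
> 2. For $j=0,\dots,\lceil\log_2H\rceil$, repeat $\pi\leftarrow\mathrm{Improve}_j(\pi)$ a total of $\lceil8\delta+2\rceil$ times.
> 3. At the last level, repeat this update $\lceil\log_2(4/\eta)\rceil$ more times.
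> 4. Return the average return of $n'$ rollouts that begin with $z$ and then follow $\pi$.

Steps 1–3 only define nested procedures, and all queries are triggered by Step 4. The parameters $M,n,n'$ are set in Appendix D.

### 3.2 Guarantee for CoreRefine

**Theorem 3.1 (Guarantee for CoreRefine).** *Consider the regularized setting. For $\eta,p\in(0,1]$, put*
$$\Lambda:=\log\frac{2dHA\,(1+(R+B+\varepsilon)/\beta)}{\eta p}.$$
*Given any pair $(s,a)$, CoreRefine uses at most $\exp(O((1+\Psi)\Lambda^3))$ queries. With probability at least $1-p$, its output is within $\eta\beta$ of $Q_\beta^\star(s,a)$.*

*Running it for each action at each visited state, and playing the Gibbs distribution of the clipped estimates, gives suboptimality at most $2H(\eta\beta+2HRAp)$.*

Misspecification therefore raises the cost but does not limit the attainable accuracy. Apart from the rollouts, the only computation is two convex programs in $\mathbb R^d$ per prediction.

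**Analysis techniques.** A policy built from $\delta$-accurate values loses $O(H\delta^2)$. This second-order bound contracts only when $\delta\lesssim1/H$, whereas we need $\delta\gg1$.

Lemma D.1 removes both restrictions. If a rule is $\alpha$-suboptimal from every state, then one step of soft policy improvement leaves it at most
$$\alpha-1+e^{-\alpha}$$
suboptimal, whatever the horizon. This is at most $\alpha^2/2$, and it is about $\alpha-1$ for large $\alpha$.

The initial rule may be $H\delta$-suboptimal, which would call for too many nested steps. Doubling the blocks avoids this, because each merge adds only $O(1+\delta)$ to the suboptimality. An accurate label then costs $\exp(\widetilde O(1+\delta))$ queries. The core sets have size $\exp(\widetilde O(k))$, and balancing $k$ against $\delta\approx\varepsilon\sqrt{d/k}$ gives $\Psi$.

## 4 Unique Optimal Actions Make Misspecification Cheaper

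Foster et al. (2025) use regularization as a substitute for a gap. We use the reverse substitution. When the optimal action is unique, a regularizer of strength slightly below $\Delta$ barely changes the values, so the algorithm is free to add one.

**Theorem 4.1 (Unregularized learning).** *Consider the gap setting. For $p\in(0,1]$, put $\Lambda:=\log\big(2dHA(1+(R+B+\varepsilon)/\Delta)/p\big)$. With $\exp(O((1+\Psi)\Lambda^4))$ queries one can:*

1. *find the optimal action at a given state with probability at least $1-p$;*
2. *if $\varepsilon<\Delta/2$, learn vectors $\widehat\theta_1,\dots,\widehat\theta_H$ such that the policy $s\mapsto\arg\max_a\langle\widehat\theta_h,\phi(s,a)\rangle$ takes only optimal actions in a fresh episode, with probability at least $1-p$ over the training and the episode.*

The policy in the second part needs no simulator once it is learned.

For example, take $\varepsilon=\Delta/4$, two actions, $H=d$, and $R=B=d\Delta$. By Theorems 2.2 and 4.1, the sample complexity is $\exp(\widetilde\Theta(d^{1/3}))$. If several actions may be optimal, with $\Delta$ the smallest positive gap, it is $\exp(\Omega(d))$ by Du, Kakade, Wang and Yang (2020).

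## 5 The Cost of Learning a Verifier

### 5.1 The Token-Level Setting

There are $N$ prompts. A state is a prompt followed by a prefix of a response, and an action appends a token. The vocabulary may be countably infinite. A complete response $y$ has $H$ tokens and earns the only reward, $r(y)$. Take $\beta=1$, so that $\rho=\varepsilon$, and define
$$Z(u):=\mathbb E_{\pi_{\rm ref}}[e^{r(y)}\mid u].$$
Then $Q^\star_1(u,a)=\log Z(ua)$. Assumption 1.1 says that some log-linear verifier, shared across prompts, approximates $Z$ within a factor $e^{\varepsilon}$.

A *sampling query* at $u$ returns $a\sim\pi_{\rm ref}(\cdot|u)$ and $\phi(u,a)$. A *reward query* returns $r(y)$ exactly. The algorithm knows an integer $C$ that bounds the token-level coverage, meaning $Z(ua)\le C\,Z(u)$ for all $u,a$. Define
$$\Psi_N:=\rho+\min\Big\{(\rho^2d)^{1/3},\ \rho\sqrt{d/\log N}\Big\},\qquad \Psi_1:=\Psi.$$

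### 5.2 Algorithm and Guarantee

Since $Z$ is a plain expectation, a particle filter can replace the nested rollouts. We identify the pair $(u,a)$ with the prefix $ua$ and keep the core sets of Section 3.

> **Algorithm 3: Particles.** *Input:* a prefix $u$.
>
> Start with $n$ copies of $u$, each of weight $1/n$. Until the particles are complete responses:
> 1. Replace each particle of weight $w$ by $C$ children drawn independently from $\pi_{\rm ref}$, each of weight $w/C$.
> 2. Score the children one at a time. A covered child receives its prediction. An uncovered child $v$ receives the estimate returned by Particles$(v)$, which is also stored as its label.
> 3. Draw $n$ children independently with probabilities $\mu_i\propto w_ie^{g_i}$, where $g_i$ is the score. Each copy of child $i$ gets weight $w_i/(n\mu_i)$.
>
> Query the rewards of the final particles $y_1,\dots,y_n$. Return the estimate $\log\sum_iw_ie^{r(y_i)}$, and a response $y_i$ drawn with probability proportional to $w_ie^{r(y_i)}$.

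We run Particles on the prompts in turn and retain the core sets between prompts.

**Theorem 5.1 (Cost per prompt).** *Let $\gamma\in(0,1/2]$.*

1. *For each prompt, the response produced has law within total variation distance $\gamma$ of $\pi_1^\star$. The total number of reward queries is at most*
$$T=N\cdot\exp\big(O(\sqrt\ell\,\Psi_N)\big)\cdot\mathrm{poly}\big(d,H,1/\gamma,\log(2+B),\log 2N\big),$$
*and the number of sampling queries is at most $CHT$.*
2. *Suppose $d\ge2$ and $L:=\min\{H,\lfloor\Psi_N/10\rfloor\}\ge3$. Any algorithm with this guarantee needs more than $N(2^{L-2}-1)$ reward queries, even when $C=2$ and $B=3L$.*

As in Foster et al. (2025), coverage affects the number of sampling queries but not the number of reward queries. For constant $\varepsilon$, the cost per prompt starts at $\exp(\widetilde\Theta(d^{1/3}))$. Once $\log N$ exceeds $d^{1/3}$, it falls as $\exp(\widetilde\Theta(\sqrt{d/\log N}))$ until it reaches a polynomial.

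## 6 Discussion

The exponent $\rho+(\rho^2d)^{1/3}$ arises from the same balance in the upper and lower bounds. An error of size $\delta$ can hide among about $\exp(\rho^2d/\delta^2)$ feature directions, and it can be corrected with about $\exp(\delta)$ work. Two questions remain.

**Logarithmic factors.** Under stochastic transitions, our bound is quasi-polynomial in $H$ and $A$ even when $\Psi=O(1)$. We do not know whether the polynomial overhead of Theorem 5.1 is attainable in general MDPs.

**Large action spaces.** Theorem 3.1 enumerates actions, while Theorem 5.1 only samples them. It is open whether token-level coverage can replace $A$ under stochastic transitions without changing the exponent.

# Part I: Additional Discussion

## A Additional Related Work

**Linear optimal values.** Without a gap, exact realizability is exponentially hard even with a simulator (Weisz et al., 2022). With a gap it is tractable under resets (Li et al., 2021) but not without them (Wang et al., 2021). The closest work to ours is Foster et al. (2025), which treats exactly realizable regularized values and needs only their differences across actions to be linear. Our outer loop follows their core-set scheme and that of Mhammedi et al. (2024).

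**Misspecification.** Lattimore et al. (2020) study the tradeoff between queries and accuracy in misspecified linear bandits. Their lower bound uses exponentially many actions. Hong et al. (2026) study regret for misspecified KL-regularized learning in the online model, whereas we study query complexity with resets.

**Core sets.** Predicting only when all consistent hypotheses nearly agree is the principle of Li et al. (2008). The tensor-power argument in Lemma B.2 is an online form of one used by Alon (2009) and Barvinok (2014).

**Policy iteration.** Its interpretation as Newton's method goes back to Puterman and Brumelle (1979). Cen et al. (2022) prove local quadratic convergence of soft policy iteration, with constants that depend on the horizon. Nested rollouts appear in Yan et al. (2004). Our argument needs the global, horizon-free bound of Lemma D.1 together with block doubling.

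**Using a given approximate value function.** Sinclair and Jerrum (1989) showed that crude counts on a tree can be made accurate, and Rohatgi et al. (2025) brought this to language models. Particle methods for such problems are classical (Aldous and Vazirani, 1994; Del Moral, 2004), and Golowich et al. (2026) analyze them with imperfect verifiers. Deterministic search with bounded heuristic error is also classical (Pearl, 1984), as is its sensitivity to multiple optimal paths (Helmert and Röger, 2008). In Algorithms 1 and 3 the approximation is not given and must be learned.

# Part II: Proofs

Except in Appendix E, we rescale so that $\beta=1$ or $\Delta=1$, and hence $\rho=\varepsilon$. In the upper bounds we assume $\varepsilon\ge1/d$. Raising $\varepsilon$ to this value preserves Assumption 1.1 and increases $\Psi_N$ by at most $2$.

## B Technical Tools

We use the inequalities of Hoeffding and Pinsker, and the following Chernoff bound. If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX=\Phi$, then for $t\in(0,1]$,
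$$\Pr[|X-\Phi|>t\Phi]\le2\exp(-t^2\Phi/(3b)).\tag{1}$$

### B.1 Gibbs Distributions

Write $K_s(\mu)=\mathrm{KL}(\mu\|\pi_{\rm ref}(\cdot|s))$.

**Lemma B.1.** *Let $\mu=\operatorname{Gibbs}_s(q)$ and $\mu'=\operatorname{Gibbs}_s(q')$.*

1. *The distribution $\mu$ maximizes $\langle\cdot,q\rangle-K_s(\cdot)$, and the maximum is $\operatorname{lse}_s(q)$.*
2. *$\langle\mu',q\rangle-K_s(\mu')\ge\operatorname{lse}_s(q)-2\|q-q'\|_\infty$.*
3. *$\|\mu-\mu'\|_1\le2\|q-q'\|_\infty$.*

**Proof.** For any distribution $\nu$, we have $\langle\nu,q\rangle-K_s(\nu)=\operatorname{lse}_s(q)-\mathrm{KL}(\nu\|\mu)$. This gives the first claim. The objectives for $q$ and $q'$ differ everywhere by at most $\|q-q'\|_\infty$, which gives the second.

For the third, let $v=q'-q$ and $\mu_t=\operatorname{Gibbs}_s(q+tv)$. Then $\frac{d}{dt}\mu_t(a)=\mu_t(a)(v(a)-\langle\mu_t,v\rangle)$, and this vector has $\ell_1$ norm at most $2\|v\|_\infty$. ∎

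### B.2 Core Sets

**Lemma B.2.** *Fix a layer.*

1. *If each feature is uncovered when it is stored, then, whatever the labels, the number stored is at most*
$$m:=2k(2ed/k)^k\log_2(1+B/\varepsilon).$$
2. *If every label is within $\varepsilon$ of its $Q_1^\star$-value, then $\theta_h^\star\in\Theta_h$, and every prediction is within $\delta=17\varepsilon\sqrt{d/k}$ of its $Q^\star_1$-value.*

**Proof.** For the second claim, $\theta_h^\star\in\Theta_h$ by the triangle inequality. The prediction is therefore within $16\varepsilon\sqrt{d/k}$ of $\langle\theta_h^\star,\phi\rangle$, which is within $\varepsilon$ of the true value.

For the first claim, let $\psi(x)=x^{\otimes k}$. This lies in the space of symmetric tensors, whose dimension is $D=\binom{d+k-1}{k}\le(2ed/k)^k$. It satisfies $\langle\psi(v),\psi(x)\rangle=\langle v,x\rangle^k$. Put $\psi_i=\psi(\phi_i)$ and $\lambda=(\varepsilon/B)^{2k}$, and define
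$$\Omega_i=\max\Big\{\det\Big(\lambda I+\sum_{j\le i}t_j\psi_j\psi_j^\top\Big):t_j\ge0,\ \sum_jt_j\le1\Big\}.$$
Then $\Omega_0=\lambda^D$ and $\Omega_i\le(\lambda+1)^D$. We show that $\Omega_i\ge2\Omega_{i-1}$.

Since $\phi_i$ was uncovered, two vectors $\theta,\theta'$ consistent with the earlier labels satisfy $\langle\theta-\theta',\phi_i\rangle>32\varepsilon\sqrt{d/k}$. The vector $v=(\theta-\theta')/(4\varepsilon)$ then satisfies
$$\|v\|\le B/\varepsilon,\qquad|\langle v,\phi_j\rangle|\le1\ \ (j<i),\qquad\langle v,\phi_i\rangle>8\sqrt{d/k}.$$
Let $\Sigma$ be a matrix attaining $\Omega_{i-1}$. The first two properties give $\psi(v)^\top\Sigma\psi(v)\le2$. By Cauchy–Schwarz and $64\ge20e$,
$$\psi_i^\top\Sigma^{-1}\psi_i\ge\tfrac12\langle v,\phi_i\rangle^{2k}\ge\tfrac12(64d/k)^k\ge5D.$$
Multiply the old weights by $D/(D+1)$ and give $\psi_i$ weight $1/(D+1)$. The resulting matrix dominates $\frac D{D+1}(\Sigma+\psi_i\psi_i^\top/D)$. Hence $\Omega_i\ge e^{-1}(1+5)\,\Omega_{i-1}\ge2\Omega_{i-1}$.

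It follows that $i\le D\log_2(1+1/\lambda)\le2kD\log_2(1+B/\varepsilon)\le m$. ∎

**Lemma B.3 (Choice of $k$).** *For each $N\ge1$ there is an integer $k\in[1,d]$ for which*
$$\delta\le17\sqrt\ell\,\Psi_N,\qquad m\le11d^2N\exp(\sqrt\ell\,\Psi_N)\log_2(1+B/\varepsilon).$$

**Proof.** Set
$$G=(\varepsilon^2d\ell)^{1/3},\qquad\kappa=\max\{G,\log N\}/\ell,\qquad k=\min\{d,\lceil\kappa\rceil\}.$$
Let $G':=\varepsilon\sqrt{d/\kappa}=\min\{G,\sqrt{G^3/\log N}\}$. Then $\varepsilon\sqrt{d/k}\le\varepsilon+G'\le\sqrt\ell\,\Psi_N$, which bounds $\delta$.

If $G\ge\log N$ then $G'=G$. So in all cases $\ell\kappa\le\log N+G'$. Therefore $(2ed/k)^k\le e^{\ell(\kappa+1)}\le2ed\,Ne^{G'}$, which bounds $m$. ∎

## C Proofs of the Lower Bounds

We prove Theorem 2.2 and Theorem 5.1(2) together. For the former, take $N=1$.

**States and features.** Use $N$ binary trees of depth $H$, with actions $\{0,1\}$ and uniform $\pi_{\rm ref}$. An instance is indexed by a node $w$ at depth $L$, so there are $P=N2^L$ instances. For a node $v$, let $\bar v$ be its ancestor at depth $L$, or $v$ itself if its depth is at most $L$. Call $v$ *compatible* if $\bar v$ is $w$ or an ancestor of $w$.

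There are $P$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products have magnitude at most $\nu:=\sqrt{4\log P/(d-1)}$. Indeed, for independent normalized random sign vectors, each of the fewer than $P^2/2$ pairs violates this with probability at most $2e^{-(d-1)\nu^2/2}=2/P^2$.

At each depth up to $L$, assign distinct vectors $x_v$ from this family to the nodes. Set
$$\phi(u,a)=(x_{\overline{ua}},\,a)/\sqrt2 .$$

**Regularized instances.** The only reward is a bonus of $\log(1+2^{L+2})$, paid at the last step if the leaf is compatible. Then $Z(v)=1+2^{\min\{h,L\}+2}$ for a compatible node at depth $h$, and $Z(v)=1$ at all other nodes. So at layer $h$,
$$Q_1^\star(u,a)=c_h\mathbf 1\{ua\text{ compatible}\}\quad\text{with }0\le c_h\le2L.$$
Coverage holds with $C=2$ because $Z(u)$ is the average of two positive numbers.

**Gap instances.** Action $a$ has reward $-a$ at every step, and a compatible leaf earns an additional bonus of $2L$ at the last step. Write $w_1,\dots,w_L$ for the actions leading to $w$. By backward induction,
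$$Q_0^\star(u,a)=-a+c_h\mathbf 1\{ua\text{ compatible}\},\qquad c_h=2L-\sum_{h<i\le L}w_i\in[L,2L].$$
If exactly one child of $u$ is compatible, the action leading to it is better by at least $L-1$. Otherwise action $0$ is better by $1$. So the gap condition holds with $\Delta=1$.

**Approximate realizability.** If $\varepsilon\ge2L$, take $\theta_h^\star=0$.

Otherwise, $\Psi_N\ge10L$ implies $\varepsilon^2d\ge512L^3$ and $\varepsilon^2d\ge64L^2\log N$. Let $w^h$ be the compatible node at depth $\min\{h,L\}$. Take $\theta_h^\star=\sqrt2(c_hx_{w^h},0)$ in the regularized case and $\theta_h^\star=\sqrt2(c_hx_{w^h},-1)$ in the gap case. Then $\|\theta_h^\star\|\le3L$. The approximation error is zero at compatible pairs and at most $2L\nu$ elsewhere, and
$$(2L\nu)^2\le\frac{32L^2(L\log2+\log N)}{d}\le\Big(\frac{23}{512}+\frac12\Big)\varepsilon^2\le\varepsilon^2 .$$

**Indistinguishability.** Suppose the algorithm makes $T\le N(2^{L-2}-1)$ reward-revealing queries and produces one trajectory in each tree. Fix its internal randomness and run it on the instance with no bonus. Its last-layer queries and its $N$ trajectories pass through at most $T+N$ nodes at depth $L$.

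For every other $w$, the run on instance $w$ makes the same choices, so its trajectories miss $w$. Averaging over $w$ and the randomness, there is an instance on which a trajectory passes through $w$ with probability at most $(T+N)/P\le1/4$.

In the regularized case, $Z=5$ at the root of the tree containing $w$. The optimal policy passes through $w$ with probability $2^{-L}(1+2^{L+2})/5>4/5$. The law $\widehat\pi$ of the algorithm's trajectory in that tree is therefore at total variation distance more than $1/2$ from $\pi_1^\star$. This proves Theorem 5.1(2). For $N=1$, Pinsker's inequality gives
$$J_1(\pi_1^\star)-J_1(\widehat\pi)=\mathrm{KL}(\widehat\pi\|\pi_1^\star)\ge1/2.$$

In the gap case, the optimal return is at least $L$, while a trajectory that misses $w$ has return at most $0$. The suboptimality is at least $3L/4$. This proves Theorem 2.2. ∎

## D Proofs from Section 3

### D.1 Horizon-Free Policy Improvement

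A *block problem* consists of consecutive layers and a bounded terminal payment on the layer that follows them. Let $U$ be its optimal regularized value. For a rule $\pi$, let $W^\pi$ be its expected return, and let $Q^\pi(s,a)=r(s,a)+\mathbb E\,W^\pi(s')$. Both $U$ and $W^\pi$ equal the terminal payment on the terminal layer. Inside the block,
$$U(s)=\operatorname{lse}_s\big(r(s,\cdot)+\mathbb E[U(s')|s,\cdot]\big),\qquad W^\pi(s)=\mathbb E\big[\langle\mu,Q^\pi(s,\cdot)\rangle-K_s(\mu)\big],$$
where $\mu$ is the random output of $\pi$ at $s$. Lemma B.1(1) and backward induction give $W^\pi\le U$. Call $\pi$ *$\alpha$-suboptimal* if $U-W^\pi\le\alpha$ at every state of the block.

**Lemma D.1.** *Let $\pi$ be $\alpha$-suboptimal, and let $\pi^+(s)=\operatorname{Gibbs}_sQ^\pi(s,\cdot)$. Then $W^{\pi^+}\ge W^\pi$, and $\pi^+$ is $(\alpha-1+e^{-\alpha})$-suboptimal.*

**Proof.** Let $b(s)=\operatorname{lse}_sQ^\pi(s,\cdot)-W^\pi(s)$, which is nonnegative by Lemma B.1(1). Write $\mathbb E^+$ for expectation over $a\sim\pi^+(s)$ and the resulting state $s'$. By the same lemma, the gain $g=W^{\pi^+}-W^\pi$ satisfies
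$$g(s)=b(s)+\mathbb E^+g(s').\tag{2}$$
In particular $g\ge0$.

Let $f=U-W^\pi\in[0,\alpha]$. Substituting $U=W^\pi+f$ into the equation for $U$ and applying Jensen's inequality gives
$$f(s)-b(s)=\log\mathbb E_{a\sim\pi^+(s)}\,e^{\mathbb E[f(s')|s,a]}\le\log\mathbb E^+e^{f(s')}.\tag{3}$$

Define $\chi(x)=e^{-\alpha}(e^x-1)$. This function is increasing, and it is $1$-Lipschitz on $(-\infty,\alpha]$. By (3),
$$\chi(f(s))\le b(s)+\chi(f(s)-b(s))\le b(s)+\mathbb E^+\chi(f(s')).$$
Both $\chi(f)$ and $g$ vanish on the terminal layer. Comparing with (2), backward induction gives $\chi(f)\le g$.

Since $x-\chi(x)$ is increasing on $(-\infty,\alpha]$,
$$U-W^{\pi^+}=f-g\le f-\chi(f)\le\alpha-\chi(\alpha)=\alpha-1+e^{-\alpha}.\qquad∎$$

**Lemma D.2.** *Let $\pi$ be $\alpha$-suboptimal. Suppose the rule $\pi'$ returns $\operatorname{Gibbs}_s(q)$ for a random $q$ with $\mathbb E\|q-Q^\pi(s,\cdot)\|_\infty\le\xi$ at every $s$. Then $\pi'$ is $\big(\alpha-1+e^{-\alpha}+2H(1+\alpha)\xi\big)$-suboptimal.*

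**Proof.** Fix $s$ and omit it from the $Q$-functions. Let $\mu=\operatorname{Gibbs}_s(q)$ and $\mu^+=\pi^+(s)$. By Lemma D.1, $0\le Q^{\pi^+}-Q^\pi\le\alpha$. Lemma B.1 then gives
$$\begin{aligned}W^{\pi^+}(s)-\big(\langle\mu,Q^{\pi^+}\rangle-K_s(\mu)\big)&=\operatorname{lse}_sQ^\pi-\big(\langle\mu,Q^\pi\rangle-K_s(\mu)\big)+\langle\mu^+-\mu,\,Q^{\pi^+}-Q^\pi\rangle\\&\le2(1+\alpha)\|q-Q^\pi\|_\infty .\end{aligned}$$
Taking expectations,
$$(W^{\pi^+}-W^{\pi'})(s)\le2(1+\alpha)\xi+\mathbb E\,(W^{\pi^+}-W^{\pi'})(s'),$$
where $s'$ is reached by executing $\pi'$. Sum over at most $H$ layers and apply Lemma D.1. ∎

### D.2 Guarantee for Refine

For $\eta,p\in(0,1]$, set
$$M=HR+5\delta+2,\qquad n=\lceil2^{14}AH^4M^4/\eta^2\rceil,\qquad n'=\lceil128H^2M^2\log(2/p)/\eta^2\rceil .$$
The number of improvement steps in Algorithm 2 is
$$I=(\lceil\log_2H\rceil+1)\lceil8\delta+2\rceil+\lceil\log_2(4/\eta)\rceil .$$

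**Lemma D.3.** *Refine uses at most $n'H(2nAH)^I$ queries, and it requests $\widehat Q$ only at layers strictly after that of its input $z$. If $\widehat Q$ is a fixed function with $\|\widehat Q-Q_1^\star\|_\infty\le\delta$, then the output is within $\eta$ of $Q_1^\star(z)$ with probability at least $1-p$.*

**Proof.** *Cost.* Let $c_i$ bound the number of queries in one call to the $i$th rule. Then $c_0=0$ and $c_{i+1}\le nAH(1+c_i)$, so $1+c_i\le(2nAH)^i$. Step 4 uses at most $n'H(1+c_I)$ queries. It calls rules only at layers after that of $z$, and a rule never looks at a layer earlier than its input.

*Block values.* Give each block the terminal payment $\widehat V$. Let $U_j(s)$ be the optimal value in the level-$j$ block containing $s$. Expectation and $\operatorname{lse}_s$ are monotone and commute with adding constants. Hence
$$|\widehat V-V_1^\star|\le\delta,\qquad|U_j-V_1^\star|\le\delta.\tag{4}$$

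*One improvement step.* Suppose $\pi$ is $\alpha$-suboptimal in every level-$j$ block, with $\alpha\le4\delta+2$. By (4), $|Q^\pi|\le HR+\delta+\alpha\le M$, so clipping cannot increase the estimation error.

Every rule returns the Gibbs distribution of a vector in $[-M,M]^A$, so each charge is at most $2M$. Each return therefore has magnitude at most $HR+2HM+M\le4HM$. Returns are unbiased for $Q^\pi$, and so
$$\mathbb E\|q-Q^\pi(s,\cdot)\|_\infty\le4HM\sqrt{A/n}\le\frac{\eta}{32HM}.$$
Since $1+\alpha\le2M$, Lemma D.2 shows that the improved rule is $\alpha'$-suboptimal, where
$$\alpha'=\alpha-1+e^{-\alpha}+\eta/8\le\begin{cases}\alpha-1/2,&\alpha\ge1,\\ \alpha/2+\eta/8,&\alpha\le1.\end{cases}\tag{5}$$
Thus $\lceil8\delta+2\rceil$ steps take a $(4\delta+2)$-suboptimal rule to a $1$-suboptimal rule.

*Each level starts $(4\delta+2)$-suboptimal.* At level $0$, the optimal action values $r+\mathbb E\widehat V$ are within $2\delta$ of $\widehat Q$. By Lemma B.1(2), the initial rule is $4\delta$-suboptimal.

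Now let $\pi$ be $1$-suboptimal at level $j$, and write $W_j,W_{j+1}$ for its values at levels $j$ and $j+1$. Consider two adjacent blocks that merge. Nothing changes for states in the second block, or in a block with no partner.

On the first layer of the second block, (4) gives $U_j\le\widehat V+2\delta$ and $W_j\ge\widehat V-2\delta-1$. Merging replaces the terminal payment $\widehat V$ of the first block by these continuation values. So for $s$ in the first block,
$$U_{j+1}(s)\le U_j(s)+2\delta,\qquad W_{j+1}(s)\ge W_j(s)-2\delta-1\ge U_j(s)-2\delta-2 .$$
The difference is at most $4\delta+2$, as required.

*Conclusion.* The last level has a single block, which is the original MDP. By (5), after Step 3 the rule is $(\eta/4+\eta/4)$-suboptimal. The mean return from $z$ is therefore within $\eta/2$ of $Q_1^\star(z)$. By Hoeffding's inequality, the average of $n'$ returns is within $\eta/2$ of its mean with probability at least $1-p$. ∎

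### D.3 Proof of Theorem 3.1

Choose $k$ by Lemma B.3 with $N=1$. Run each call to Refine with accuracy $\eta_0=\min\{\eta,\varepsilon\}$ and failure probability $p_0=p/(H(Hm+1))$.

**Number of runs.** Each abandoned run moves $z$ to a strictly later layer, so among any $H$ consecutive runs one finishes. The core sets do not change between the time a pair is found uncovered and the time it is stored. By Lemma B.2(1), at most $Hm$ labels are stored. Hence there are at most $H(Hm+1)$ runs.

**Accuracy.** Condition on the history before a run, and suppose all stored labels are $\eta_0$-accurate. For the analysis, define $\widehat Q$ to be the prediction at covered pairs and $Q_1^\star$ at uncovered pairs. This is a fixed function, and it is $\delta$-accurate by Lemma B.2(2).

Unless it is abandoned, the actual run coincides with a run of Refine on this $\widehat Q$. By Lemma D.3, the probability that the run finishes with error greater than $\eta_0$ is at most $p_0$. A union bound over the first such run shows that, with probability at least $1-p$, every finished run is $\eta_0$-accurate. On this event no $\Theta_h$ becomes empty, and the output is $\eta$-accurate.

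**Cost.** We have $\eta_0\ge\eta/d$, $\ell=O(\Lambda)$, and $\delta\le17\sqrt\ell\,\Psi$. It follows that
$$\log(2nAH)=O(\Lambda),\qquad I=O((1+\Psi)\Lambda^{3/2}),\qquad\log\big(n'H^2(Hm+1)\big)=O((1+\Psi)\Lambda).$$
The total number of queries is therefore $\exp(O((1+\Psi)\Lambda^3))$.

**Acting.** At each visited state, estimate all $A$ values afresh and clip them to $[-HR,HR]$. The resulting vector $q$ satisfies $\mathbb E\|q-Q_1^\star(s,\cdot)\|_\infty\le\eta+2HRAp$. By Lemma B.1(2) and backward induction, the rule $\operatorname{Gibbs}_s(q)$ is $2H(\eta+2HRAp)$-suboptimal. The induced policy $s\mapsto\mathbb E\operatorname{Gibbs}_s(q)$ has the same trajectory law, and by convexity its KL cost is no larger. ∎

## E Proof of Theorem 4.1

**Part 1.** Let $L_0=\log(8dHA)$ and $\beta=\Delta/L_0$. Take $\pi_{\rm ref}$ uniform and add $\beta\log A$ to every reward. The regularized values $\widetilde Q,\widetilde V$ of the modified MDP, after subtracting $\beta\log A$ from $\widetilde Q$, satisfy
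$$\widetilde Q(s,a)=r(s,a)+\mathbb E\widetilde V(s'),\qquad\widetilde V(s)=\beta\log\sum_ae^{\widetilde Q(s,a)/\beta}.$$
Equivalently, $\widetilde Q$ is exactly the function $Q^\star_\beta$ of the MDP in which $\beta\log A$ is added to the rewards at layers $1,\dots,H-1$ only. We work with this last MDP, whose simulator is obtained from the original one.

By the gap condition,
$$V_0^\star(s)\le\beta\log\sum_ae^{Q_0^\star(s,a)/\beta}\le V_0^\star(s)+\beta Ae^{-\Delta/\beta}.$$
Backward induction now gives
$$0\le\widetilde Q-Q_0^\star\le H\beta Ae^{-\Delta/\beta}=\frac{\beta}{8d}.$$
So $\widetilde Q$ satisfies Assumption 1.1 with relative error $\rho L_0+1/(8d)$. The corresponding value of $\Psi$ is at most $L_0\Psi+1$.

Apply Theorem 3.1 to each action at the given state, with $\eta=1/8$ and failure probability $p/A$. With probability at least $1-p$, all estimates are within $\beta/4<\Delta/2$ of $Q_0^\star$, so the largest one identifies the optimal action. Since $L_0=O(\Lambda)$, the cost is $\exp(O((1+\Psi)\Lambda^4))$.

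**Part 2.** Let $t=\lceil2dH/p\rceil$. Generate $t$ trajectories, choosing each action by Part 1 with failure probability $p/(2tH)$. They can be coupled to equal $t$ independent optimal trajectories except with probability $p/2$. The cost remains $\exp(O((1+\Psi)\Lambda^4))$.

Let $\widehat\theta_h$ be the vector of minimum norm satisfying
$$\langle\theta,\phi(s_h,a_h)-\phi(s_h,a)\rangle\ge1$$
for every collected trajectory and every $a\ne a_h$. For optimal trajectories this system is feasible, since $\theta_h^\star/(\Delta-2\varepsilon)$ satisfies it.

We use the standard leave-one-out argument. Consider the same program for $t+1$ independent optimal trajectories. By the optimality conditions, its solution is a nonnegative combination of the vectors in its tight constraints. By Carathéodory's theorem for cones, at most $d$ of these vectors are needed. Deleting a trajectory that supplies none of them preserves the optimality conditions, and hence the solution.

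So at most $dH$ of the $t+1$ trajectories change the solution at some layer when deleted. By exchangeability, the last trajectory is among them with probability at most $dH/(t+1)\le p/2$. Otherwise the vectors learned from the first $t$ trajectories satisfy all constraints of the last one, and the greedy policy reproduces it. Viewing the last trajectory as the fresh episode, the total failure probability is at most $p$. ∎

## F Proof of Theorem 5.1

Part 2 was proved in Appendix C. For Part 1, choose $k$ by Lemma B.3 and set
$$\eta=\min\{\varepsilon,\gamma/4\},\qquad p=\frac{\gamma}{2(Hm+1)},\qquad n=\big\lceil48H^2e^{2\delta}\eta^{-2}\log(4H/p)\big\rceil .$$

**Cost.** A recursive call on a prefix of length $h$ scores only longer prefixes. The set $\Theta_h$ is therefore unchanged during the call, and the prefix is still uncovered when its label is stored. By Lemma B.2(1), there are at most $Hm$ recursive calls in total.

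Apart from its own recursive calls, each call makes $n$ reward queries and at most $nCH$ sampling queries. The totals are at most $(Hm+N)n$ and $CH(Hm+N)n$. Lemma B.3 and $\eta\ge\gamma/(4d)$ give the stated bounds.

**An idealized execution.** Consider the execution in which any recursive estimate with error greater than $\eta$ is replaced by the true value of $\log Z$ before it is used or stored. It agrees with the real execution until the first replacement. By Lemma B.2(2), every score in it is within $\delta$ of $\log Z$. We analyze one call on a prefix $u$ in this execution, conditionally on the history before the call.

**Accuracy of the estimate.** For the current particles $v_i$ with weights $w_i$, let $\Phi=\sum_iw_iZ(v_i)$. Initially $\Phi=Z(u)$, and at the end $\log\Phi$ is the returned estimate. We claim that at the start of each iteration,
$$w_iZ(v_i)\le e^{2\delta}\Phi/n\qquad\text{for all }i.\tag{6}$$
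This holds initially.

In Step 1, the new value of $\Phi$ is a sum of conditionally independent terms whose means add up to $\Phi$. By coverage and (6), each term is at most $(w_i/C)\cdot CZ(v_i)\le e^{2\delta}\Phi/n$.

In Step 3, condition on all scores and let $S=\sum_iw_ie^{g_i}$, so that $S\le e^\delta\Phi$. A copy of child $i$ contributes
$$\frac{w_iZ(v_i)}{n\mu_i}=\frac Sn\,Z(v_i)e^{-g_i}\in\frac Sn\,[e^{-\delta},e^{\delta}].$$
Any two contributions are within a factor $e^{2\delta}$ of each other, which restores (6). The new value of $\Phi$ is again a sum of conditionally independent terms in $[0,e^{2\delta}\Phi/n]$ whose means add up to $\Phi$.

Apply (1) with $t=\eta/(4H)$ to each of these at most $2H$ steps. With probability at least $1-p$, each step changes $\log\Phi$ by at most $2t$. The estimate is then within $\eta$ of $\log Z(u)$.

**Law of the response.** For a set $E$ of responses, let
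$$Z_E(v)=\mathbb E_{\pi_{\rm ref}}[e^{r(y)}\mathbf 1\{y\in E\}\mid v],\qquad\Phi_E=\sum_iw_iZ_E(v_i).$$
Steps 1 and 3 preserve $\Phi_E$ in conditional expectation, whatever the scores. For a call on a prompt $u$, the final values therefore satisfy $\mathbb E\Phi_E=Z(u)\,\pi_1^\star(E|u)$. The returned response $\widehat y$ satisfies
$$\Pr[\widehat y\in E]=\mathbb E[\Phi_E/\Phi]\le p+e^\eta\,\frac{\mathbb E\Phi_E}{Z(u)}\le\pi_1^\star(E|u)+p+2\eta .$$
This holds for every $E$, so the total variation distance is at most $p+2\eta$.

**The real execution.** List the recursive calls in the order in which they begin. Each needs a replacement with probability at most $p$, so the two executions differ with probability at most $Hmp$. For each prompt, the real response is therefore within total variation distance $(Hm+1)p+2\eta\le\gamma$ of $\pi_1^\star$. ∎
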